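\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\TT{\mathcal{T}}
\def\WW{\mathcal{W}}
\def\SS{\mathcal{S}}
\def\FF{\mathcal{F}}
\def\pen{\mathrm{pen}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Exact minimax power for detecting a bump of unknown shape in a density or in the intensity of a Poisson process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of a bump whose location, width, height and shape are all unknown. We introduce a likelihood ratio scan that fits a penalized dyadic histogram in each window. It has an explicit critical value and runs in $O(n\log n)$ time. Finite sample bounds show that its power, and that of the best test that knows everything but the location, are governed by the same quantity: the probability that the true log likelihood ratio exceeds the logarithm of the inverse width.

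This yields a necessary and sufficient condition for asymptotic power one at every scale, and the exact asymptotic minimax power for narrow bumps. For flat bumps the condition is strictly weaker than that of Rivera and Walther (2013). Where they require $2\log n$ observations, $\log n/\log\log n$, or even any diverging number, can be enough. We also find the exact order of the price for an unknown shape. Among shapes of bounded $\nu$-variation it is asymptotically negligible if and only if $\nu<2$. This includes bounded unimodal shapes.
\end{abstract}

\noindent\textbf{Running headline}: Exact power in bump detection.

\section{Introduction and overview of results}

Suppose that the intensity of a Poisson process is known up to a constant factor, except that it may be raised on an unknown interval. We condition on the number $n\ge2$ of points and apply the probability transform of the baseline. The observations $X_1,\dots,X_n$ are then i.i.d.\ on $[0,1)$, and the task is to test the uniform distribution $H_0$ against densities of the form
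\begin{equation}\label{model}
f(x)=1-\theta+\frac{\theta}{\delta}\,g\Bigl(\frac{x-t}{\delta}\Bigr),\qquad 0\le t\le1-\delta .
\end{equation}
The shape $g$ is a probability density that vanishes outside $[0,1)$, so the bump sits on $I=[t,t+\delta)$. We assume $0<\theta,\delta\le\frac12$ and write $F$ for the distribution with density $f$.

Rivera and Walther (2013) treat the flat bump $g=1_{[0,1)}$. Their main theorem says that a penalized scan and a condensed average likelihood ratio have asymptotic power one if
\begin{equation}\label{RW}
\sqrt n\,\frac{F(I)-\delta}{\sqrt{F(I)}}-\sqrt{2\log\frac{e}{F(I)}}\;\longrightarrow\;\infty .
\end{equation}
This carries the Gaussian theory of D\"umbgen and Spokoiny (2001) and Chan and Walther (2013) over to densities.

Later work has gone in several directions. Walther and Perry (2022) improve the finite sample calibration of the scan. Sharpnack and Arias-Castro (2016) give its asymptotic power in Gaussian noise. K\"onig, Munk and Werner (2020) do so in exponential families, for flat anomalies on many more than $\log^{12}n$ sites, and obtain minimax optimality in the Gaussian case. For Poisson processes, Fromont, Grela and Le Gu\'evel (2021) find minimax rates for flat bumps up to constant factors. Ameen and Hajek (2026) give detection and impossibility conditions for a given number of points planted on the circle, for instance in an arc of known length. For unknown shapes, Cai and Yuan (2014) find rates in Gaussian noise, again up to constants. Sharpnack (2018) treats a finite dictionary of shapes and leaves infinite classes open.

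Here we determine the power itself, with no lower bound on the width and without knowledge of the shape. Let $\ell=\sum_i\log f(X_i)$ be the log likelihood ratio at the true alternative, and put
\begin{equation}\label{z}
L=\log\frac1\delta,\qquad D=\Ex_f\,\ell,\qquad V=\mathrm{Var}_f\,\ell,\qquad z=\frac{D-L}{\sqrt V}.
\end{equation}
Theorem~\ref{main} shows in finite samples that detection is decided by whether $\ell$ exceeds $L$. One test, which uses none of the parameters in (\ref{model}), then has the following properties for all bounded unimodal shapes and for many rougher ones.
\begin{itemize}
\item It has asymptotic power one if $z\to\infty$, and otherwise no test does. This condition follows from (\ref{RW}) and is much weaker for short intervals.
\item If $\delta\to0$ and $nF(I)\to\infty$, its power is at least $\Phi(z)-o(1)$, and no level $\alpha$ test can guarantee more than $\alpha+(1-\alpha)\Phi(z)+o(1)$. For bounded counts a Poisson tail replaces $\Phi(z)$.
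\item What it loses by not knowing the shape is of the smallest possible order.
\end{itemize}

Several ingredients are borrowed. Combining a scale penalty, a sparse set of windows and Hoeffding's bound is the approach of Rivera and Walther (2013), which builds on Walther (2010). Penalized fitting over recursive dyadic partitions, and its computation by pruning, appear in Donoho (1997) and Kolaczyk and Nowak (2004). The way we count the cells of an adaptive partition is due to Birman and Solomjak (1967). Truncated second moments and hypercube priors are standard tools for lower bounds, see Ingster and Suslina (2003). The main new step is a comparison of the statistic with $\ell$ itself. It has leading constant one, holds uniformly from Gaussian to very sparse counts, and charges no logarithmic factor for the shape.

Section~\ref{scan} defines the test, and Section~\ref{optimality} gives its optimality. Section~\ref{price} treats the price of the unknown shape, Section~\ref{comparison} compares the result with (\ref{RW}), and Section~\ref{proofs} contains the remaining proofs.

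\section{The tree scan}\label{scan}

For an interval $J$, let $N(J)$ be the number of observations in $J$, and let $J^-$ and $J^+$ be its left and right halves. All intervals are closed on the left and open on the right. The binomial log likelihood ratio for $k$ successes in $N$ trials is
$$
\Lambda(k,N,p)=k\log\frac{k}{Np}+(N-k)\log\frac{N-k}{N(1-p)},
$$
where a term with a zero coefficient is zero. We scan over the windows
$$
\WW_j=\bigl\{[k2^{-j},(k+2)2^{-j}):\ k=0,\dots,2^j-2\bigr\},\qquad j\ge1,
$$
and give $W\in\WW_j$ the penalty $\pen(W)=\log\bigl(4j(j+1)/|W|\bigr)$.

A \emph{tree} on $W$ is a finite, possibly empty, set $\TT$ of intervals obtained from $W$ by repeated halving, such that the parent of every member other than $W$ is also a member. The members are the intervals to be split. The evidence in the total count of a window, and the evidence in one split, are
$$
\Lambda_0(W)=\Lambda\bigl(N(W),n,|W|\bigr),\qquad \Lambda_1(J)=\Lambda\bigl(N(J^-),N(J),\tfrac12\bigr).
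$$
We discount both with the increasing function $\psi(y)=y-2\log(2+y)$, $y\ge0$. The \emph{tree scan} is
$$
T_n=\sup_{j\ge1,\ W\in\WW_j}\ \sup_{\TT\text{ on }W}\Bigl\{\psi\bigl(\Lambda_0(W)\bigr)+\sum_{J\in\TT}\bigl[\psi\bigl(\Lambda_1(J)\bigr)-\log4\bigr]-\pen(W)\Bigr\}.
$$

\begin{Proposition}\label{null}
Under $H_0$ we have $\Ex_0e^{T_n}\le1$. Hence the test that rejects when $T_n>\log(1/\alpha)$ has level $\alpha$ for every $n$. It can be carried out in $O(n\log(n/\alpha))$ operations.
\end{Proposition}

To prove this, let $k\sim\mathrm{Bin}(N,p)$. Then $\Pr(\Lambda(k,N,p)\ge y)\le2e^{-y}$ by Theorem~1 of Hoeffding (1963), applied to both tails. Therefore
$$
\Ex e^{\psi(\Lambda(k,N,p))}\le\int_{\log2}^\infty\frac{2\,dy}{(2+y)^2}<1 .
$$
Fix $W$ and $\TT$. Reveal $N(W)$ first, and then the splits in order of depth. Under $H_0$, given what has been revealed before, $N(J^-)$ is $\mathrm{Bin}(N(J),\frac12)$. So the exponential of the expression in braces has mean at most $4^{-\#\TT}e^{-\pen(W)}$. The number of trees with $m$ members is the Catalan number $\binom{2m}{m}/(m+1)$, which gives $\sum_\TT4^{-\#\TT}=2$. Thus
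$$
\Ex_0e^{T_n}\le\sum_{j\ge1}2^j\cdot2\cdot\frac{2^{1-j}}{4j(j+1)}=1 .
$$

For the computation, the best value $S(W)$ of the sum over $\TT$ follows from the recursion
$$
S(J)=\max\bigl\{0,\ \psi(\Lambda_1(J))-\log4+S(J^-)+S(J^+)\bigr\}.
$$
If $N(J)\le1$, then every split inside $J$ has $\Lambda_1\le\log2$, so $S(J)=0$. Now consider $W\in\WW_j$ with $|W|\le1/(2n)$.

If $N(W)\le1$, then $\Lambda_0(W)\le\log(1/|W|)$, so $W$ cannot cause a rejection. If $N(W)\ge2$, then $\Lambda_0(W)\ge2\log(2^j/n)-2$. In that case $W$ causes a rejection once $j\ge j^*$, for a suitable $j^*=O(\log(n/\alpha))$.

So we reject if some window in $\WW_{j^*}$ holds two observations, and otherwise only the levels $j<j^*$ matter. At each level at most $2n$ windows are nonempty, and all empty ones have the same score. After sorting, each level takes $O(n)$ operations. \hfill$\Box$

\medskip
The exact null quantile of $T_n$ can be simulated. It is at most $\log(1/\alpha)$, so using it can only increase the power.

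\section{Optimality}\label{optimality}

For $\nu\ge1$, the $\nu$-variation of a function $u$ on the real line is
$$
\|u\|_\nu=\sup\Bigl(\sum_i|u(y_i)-u(y_{i-1})|^\nu\Bigr)^{1/\nu},
$$
where the supremum is over finite increasing sequences. Let $\SS(\nu,B)$ be the class of shapes with $\|\sqrt g\|_\nu\le B$. Such a shape satisfies $g\le B^2$, so $B\ge1$. Every unimodal shape bounded by $B^2/4$ lies in $\SS(1,B)$. Every shape whose square root is H\"older of order $1/\nu$ on $[0,1)$ lies in some $\SS(\nu,B)$. Put
$$
\kappa=\frac{2\nu}{\nu+2}\in\bigl[\tfrac23,2\bigr),
$$
so that $\kappa<1$ exactly when $\nu<2$. The letter $C$ denotes constants that depend only on $\nu$ and $B$.

The bump contributes on average $\lambda=n\theta$ observations, and the background contributes $\mu=n\delta(1-\theta)$ to $I$. We write
$$
M=\lambda+\mu=nF(I),\qquad s=\frac{\lambda}{\sqrt M},\qquad G(y)=\Pr_f(\ell>y).
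$$
The signal-to-noise ratio $s$ is within a factor two of the first term in (\ref{RW}). The function $G$ does not depend on $t$. Finally, $\Pi_\alpha(f)=\Pr_f(T_n>\log(1/\alpha))$ is the power of the tree scan.

\begin{Theorem}\label{main}
Let $g\in\SS(\nu,B)$, $\alpha\in(0,1)$ and $x\ge1$. The following hold for all $n,\theta,\delta$.

(a) For every location $t$,
$$
\Pi_\alpha(f)\ \ge\ G\Bigl(L+C\bigl\{s^\kappa+\log(2+L)+\log(1/\alpha)+x\bigr\}\Bigr)-2e^{-x}.
$$
For the flat bump, $s^\kappa$ may be replaced by $\log^2(2+s)$.

(b) Every level $\alpha$ test $\phi$, even one that depends on $\theta$, $\delta$ and $g$, satisfies
$$
\inf_t\Ex_f\phi\ \le\ \alpha+(1-\alpha)G(L-x)+2e^{-x/2}.
$$
\end{Theorem}

Both bounds evaluate the same tail function near $L$. We will see that the standard deviation of $\ell$ is at least $s/2$, so the shift $s^\kappa$ is of smaller order when $\nu<2$. This leads to the exact power.

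\begin{Theorem}\label{power}
Let $g\in\SS(\nu,B)$ with $\nu<2$, and put
$$
\epsilon=M^{-1/2}+L^{-(1-\kappa)/2}+L^{-1/2}\log(1/\alpha).
$$
Then for all $n,\theta,\delta$ and every level $\alpha$ test $\phi$,
$$
\inf_t\Pi_\alpha(f)\ge\Phi(z)-C\epsilon,\qquad \inf_t\Ex_f\phi\le\alpha+(1-\alpha)\Phi(z)+C\epsilon .
$$
The middle term of $\epsilon$ is $L^{-1/6}$ for $\nu=1$. For the flat bump it may be replaced by $L^{-1/2}\log^2(2+L)$.
\end{Theorem}

The gap $\alpha(1-\Phi(z))$ between the two bounds is the power of a coin toss. Run the tree scan at level $\alpha'<\alpha$ and, if it accepts, reject with probability $\alpha-\alpha'$. This test has level $\alpha$ and power at least
\begin{equation}\label{coin}
\alpha+(1-\alpha)\Pi_{\alpha'}(f)-\alpha'.
\end{equation}
Given $\delta_n\to0$ and $M_n\to\infty$, take $\alpha'=1/\log(1/\delta_n)$. Then \emph{the minimax power is $\alpha+(1-\alpha)\Phi(z)+o(1)$, and this one test attains it uniformly over $\delta\le\delta_n$, $M\ge M_n$ and $g\in\SS(\nu,B)$}. If tests are judged by the sum of their two error probabilities, the minimax value is $\Phi(-z)+o(1)$, and the tree scan at level $\alpha'$ attains it without randomization.

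In the next two results $\alpha$, $\nu$ and $B$ are fixed, while $\theta$, $\delta$ and $g\in\SS(\nu,B)$ may vary with $n$. The first covers all widths, including those that do not tend to zero.

\begin{Corollary}\label{iff}
If $\nu\le2$, then the following are equivalent: (i) $z\to\infty$; (ii) $\inf_t\Pi_\alpha(f)\to1$; (iii) $\inf_t\Ex_f\phi_n\to1$ for some level $\alpha$ tests $\phi_n$, which may depend on $\theta$, $\delta$ and $g$.
\end{Corollary}

\begin{Corollary}\label{sparse}
Let $\lambda\to\lambda_0\in(0,\infty)$ and $\delta=n^{-\gamma}$, where $\gamma>1$ and $\gamma/(\gamma-1)$ is not an integer. Put $q=\Pr\bigl(\mathrm{Poisson}(\lambda_0)>\gamma/(\gamma-1)\bigr)$. Then $\inf_t\Pi_\alpha(f)\ge q-o(1)$, and all level $\alpha$ tests satisfy $\inf_t\Ex_f\phi_n\le\alpha+(1-\alpha)q+o(1)$.
\end{Corollary}

The cutoff $\gamma/(\gamma-1)$ agrees with Theorem~1 of Ameen and Hajek (2026), where the width is known and the number of planted points is given. We do not determine the limiting power when the cutoff is an integer.

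\section{The price of an unknown shape}\label{price}

When the shape is known, the shift $s^\kappa$ in Theorem~\ref{main}(a) can be reduced to a logarithm.

\begin{Proposition}\label{oracle}
Given $\theta$, $\delta$, $g\in\SS(\nu,B)$ and $x\ge1$, there is a level $\alpha$ test whose power at every location is at least
$G\bigl(L+\log(1/\alpha)+C\{\log(2+s)+x\}\bigr)-e^{-x}$.
\end{Proposition}

When it is unknown, a shift of order $s^\kappa$ is unavoidable at every scale, even if $\theta$ and $\delta$ are known.

\begin{Theorem}\label{lower}
For every $\nu\ge1$ and every integer $m\ge1$ there is a finite family $\FF_m\subset\SS(\nu,4)$ with the properties below. Its members are rearrangements of each other, so they share the same $G$ and $z$. For $\nu=1$ they are unimodal.

(a) If $s\ge10\,m^{1/\kappa}$, then every level $\alpha$ test satisfies
$$
\inf_{g\in\FF_m}\inf_t\Ex_f\phi\ \le\ \alpha+(1-\alpha)G(L+m/10)+3e^{-m/20}.
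$$

(b) Fix $\alpha$, and let $\delta\to0$ with $n\delta/L\to\infty$. If $\nu\le2$, then $\theta$ and $m$ can be chosen so that $z=0$ and, for some $c>0$ and all large $n$, the infimum in (a) is at most
$$
\alpha+(1-\alpha)\bigl(\tfrac12-cL^{-(1-\kappa)/2}\bigr).
$$
If $\nu>2$, they can be chosen so that $z\to\infty$ while the infimum is at most $\alpha+o(1)$. With the shape known, level $\alpha$ tests attain power at least $\alpha+(1-\alpha)/2-O(L^{-1/2}\log L)$ in the first case and $1-o(1)$ in the second.
\end{Theorem}

For $s\ge10$ one may take $m=\lfloor(s/10)^\kappa\rfloor$ in (a), which matches the shift in Theorem~\ref{main}(a). Part (b) shows that there are three cases.
\begin{itemize}
\item For $\nu<2$, not knowing the shape costs no power asymptotically, and the rate $L^{-(1-\kappa)/2}$ in Theorem~\ref{power} cannot be improved.
\item For $\nu=2$, it costs a nonvanishing amount of power, but the condition for power one is unchanged.
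\item For $\nu>2$, it can reduce the power from one to $\alpha$.
\end{itemize}
In particular, the ranges of $\nu$ in Theorem~\ref{power} and Corollary~\ref{iff} are both the largest possible.

\section{A comparison of detection boundaries}\label{comparison}

For the flat bump put $p=F(I)$, and let $r=1+\lambda/\mu$ be the ratio of the two values of $f$. Then
\begin{equation}\label{flat}
z=\frac{np\log\frac p\delta+n(1-p)\log\frac{1-p}{1-\delta}-\log\frac1\delta}{\sqrt{np(1-p)}\,\log r}.
\end{equation}
The statistics of Rivera and Walther (2013) use intervals of mass at most $\frac12$. On that range Corollary~\ref{iff} recovers their detection guarantee:

\begin{Proposition}\label{implies}
For flat bumps with $F(I)\le\frac12$, condition (\ref{RW}) implies $z\to\infty$.
\end{Proposition}

The converse is false. As $\delta,\theta\to0$ we have $D\sim\mu(r\log r-r+1)$ and $V\sim M\log^2r$. Substituting these gives Table~\ref{table}.

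\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
width $\delta$ & required by (\ref{RW}) & required by $z\to\infty$\\ \hline
$(\log n)/n\ll\delta\ll1$ & $\sqrt{2n\delta L}$ & $\sqrt{2n\delta L}$\\
$(\log n)/n$ & $(1+\sqrt3)\log n$ & $(e-1)\log n$\\
$1/n$ & $2\log n$ & $\log n/\log\log n$\\
$n^{-\gamma}$, $\gamma>1$ & $2\log n$ & any $\lambda\to\infty$
\end{tabular}
\caption{The expected number $\lambda$ of excess observations needed for asymptotic power one against a flat bump, to leading order.}
\label{table}
\end{table}

Rivera and Walther describe (\ref{RW}) as the condition for optimal detection. The last three rows show that this does not hold at each scale separately. The reason is that (\ref{RW}) uses a quadratic lower bound for the Kullback--Leibler divergence, which is inaccurate unless $r$ is close to one. The role of large deviation rates in windows of logarithmic size goes back to Erd\H{o}s and R\'enyi (1970).

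This comparison is asymptotic. We have not optimized the constants or run simulations, and we make no claim about the relative power of the procedures for moderate $n$.

\section{Proofs}\label{proofs}

\subsection{Preliminary results}

Put $\rho=\lambda/\mu$ and $\tau=\log(1+\rho)$. We extend $f$ by $1-\theta$ to the whole line, so that $f(x)=(1-\theta)\{1+\rho g((x-t)/\delta)\}$. Note that $s^2=\mu\rho^2/(1+\rho)$ and $\tau\ge\rho/(1+\rho)=\lambda/M$.

\begin{Lemma}\label{moments}
If $g\in\SS(\nu,B)$, then
\begin{gather}
\sqrt{n\delta}\,\|\sqrt f\|_\nu\le B^2s,\label{var}\\
s^2/4\le M\tau^2/4\le V\le B^4M\tau^2,\label{V}\\
s^2/8\le D\le B^2\lambda\tau\le\min\bigl(4B^2V,\ 2B^2s\sqrt V\bigr),\label{D}\\
\sup_y\bigl|G(y)-\Phi\bigl((D-y)/\sqrt V\bigr)\bigr|\le CM^{-1/2}.\label{BE}
\end{gather}
\end{Lemma}

{\bf Proof:} On $[0,B]$ the map $y\mapsto\sqrt{1+\rho y^2}$ has derivative at most $B\rho/\sqrt{1+\rho}$. This gives (\ref{var}).

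Let $Y(x)=\log\{f(x)/(1-\theta)\}$. Then $0\le Y\le B^2\tau$, and $Y$ vanishes off $I$. This gives the upper bound in (\ref{V}). Since $F(I)\le\frac34$, the Cauchy--Schwarz inequality gives $\mathrm{Var}_fY\ge\frac14\Ex_fY^2$. The function $u\log^2u$ is convex for $u\ge1$, so by Jensen's inequality
$$
n\Ex_fY^2=\mu\int_0^1(1+\rho g)\log^2(1+\rho g)\ge M\tau^2\ge s^2 .
$$
This proves (\ref{V}). The Berry--Esseen theorem bounds the left side of (\ref{BE}) by a multiple of $B^2\tau/\sqrt V\le2B^2M^{-1/2}$.

Reducing the data to $N(I)$ and using Taylor's formula for the binomial divergence gives $D\ge n(F(I)-\delta)^2/(2F(I))=(1-\delta)^2s^2/2\ge s^2/8$. Next, $\int_0^1\log f\le0$ and $\int_0^1(f-1)=0$, so
$$
D\le n\int_0^1(f-1)\log f=n\int_0^1(f-1)Y\le B^2\lambda\tau .
$$
Finally, $\lambda\tau\le M\tau^2$ and $\lambda\tau=s\sqrt M\tau$, so (\ref{V}) completes the proof of (\ref{D}). \hfill$\Box$

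\begin{Lemma}\label{osc}
Let $f_J=F(J)/|J|$, $\beta_J=\{F(J^-)-F(J^+)\}/F(J)$ and
$a_J=\sqrt{n|J|}\,\bigl(\sup_J\sqrt f-\inf_J\sqrt f\bigr)$. Then
$$
nF(J)\beta_J^2\ \le\ n\int_J\frac{(f-f_J)^2}{f_J}\ \le\ a_J^2 .
$$
\end{Lemma}

{\bf Proof:} The first inequality is the Cauchy--Schwarz inequality. Let $u=\inf_Jf$ and $v=\sup_Jf$. From $\int_J(v-f)(f-u)\ge0$ we get $\int_J(f-f_J)^2\le|J|(v-f_J)(f_J-u)$. Moreover,
$$
\frac{(v-f_J)(f_J-u)}{f_J}=u+v-f_J-\frac{uv}{f_J}\le(\sqrt v-\sqrt u)^2 .\eqno\Box
$$

\begin{Lemma}\label{mix}
Fix $\theta$, $\delta$ and a finite family $\FF$ of shapes. Let $Q$ be the uniform mixture over $g\in\FF$ of the laws of the sample with $t=0$, and let $R=dQ/d\Pr_0$. For $x>0$, every level $\alpha$ test satisfies
$$
\inf_{g\in\FF}\inf_t\Ex_f\phi\le\alpha+(1-\alpha)\,Q(\log R>L-x)+2e^{-x/2}.
$$
\end{Lemma}

{\bf Proof:} There are $h=\lfloor1/\delta\rfloor\ge1/(2\delta)$ disjoint intervals $I_1,\dots,I_h$ of length $\delta$. Let $R_k$ be the analogue of $R$ for a bump on $I_k$. Put $R_k'=\min(R_k,e^{L-x})$ and $e_0=\Ex_0R_k'$.

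The variable $R'_k$ depends only on the observations in $I_k$, and it does not decrease when a point is added there. Hence $\Ex_0(R_k'\mid N(I_k))=\xi(N(I_k))$ for a nondecreasing function $\xi$. For $k\ne k'$, the configurations in $I_k$ and $I_{k'}$ are independent given their two counts. Also $\Ex_0\{\xi(N(I_{k'}))\mid N(I_k)\}$ is nonincreasing in $N(I_k)$. By Chebyshev's association inequality, $\mathrm{Cov}_0(R_k',R_{k'}')\le0$. So the average $\bar R'$ of the $R_k'$ has variance at most $e^{L-x}/h\le2e^{-x}$.

Let $\bar R$ be the average of the $R_k$. The infimum in the lemma is at most
$$
\Ex_0\phi\bar R\le\Ex_0(\bar R-\bar R')+e_0\Ex_0\phi+\Ex_0|\bar R'-e_0|\le\alpha+(1-\alpha)(1-e_0)+2e^{-x/2}.
$$
It remains to note that $1-e_0=\Ex_0(R-e^{L-x})^+\le Q(R>e^{L-x})$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{main}}

Part (b) is Lemma~\ref{mix} for a single shape. We prove (a) in four steps.

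{\bf 1. The window and the tree.} Let $j=\lfloor\log_2(1/\delta)\rfloor\ge1$. Some $W\in\WW_j$ contains $I$, and $2\delta\le|W|<4\delta$. In particular,
\begin{equation}\label{pen}
\pen(W)\le L+C\log(2+L).
\end{equation}
Among the intervals obtained by repeatedly halving $W$, including $W$ itself, let $\TT=\{J:a_J>1\}$. Since $a_{J^\pm}^2\le a_J^2/2$, this set is finite and forms a tree.

Put $A=2B^2s$. By (\ref{var}), the $2^k$ intervals at depth $k$ satisfy $\sum_Ja_J^\nu\le(A2^{-k/2})^\nu$. Hence for $y>0$,
$$
\#\{J:a_J>y\}\le6(A/y)^\kappa .
$$
Indeed, the count is zero if $y\ge A$. Otherwise it is at most $\sum_k\min\{2^k,(A/y)^\nu2^{-k\nu/2}\}$, and the two geometric sequences cross at $2^k=(A/y)^\kappa$. It follows that
\begin{equation}\label{K}
K:=\sum_{J\in\TT}\log(1+a_J^2)\le6A^\kappa\log2+\int_1^\infty6\Bigl(\frac Ay\Bigr)^\kappa\frac{2y\,dy}{1+y^2}\le Cs^\kappa .
\end{equation}
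For the flat bump, at most two intervals at each depth $k$ have $a_J>0$, and they satisfy $a_J^2\le A^22^{-k}$. So in that case $K\le C\log^2(2+s)$. In all cases $\#\TT\le K/\log2$.

{\bf 2. Passing to a histogram.} The splits in $\TT$ cut $W$ into $\#\TT+1$ cells, each with $a_J\le1$. Let $\bar f$ equal $f_J$ on each cell $J$ and $1-\theta$ off $W$. Put $\bar\ell=\sum_i\log\bar f(X_i)$. By Lemma~\ref{osc},
$$
\Ex_fe^{\ell-\bar\ell}=\Bigl(1+\int_W\frac{(f-\bar f)^2}{\bar f}\Bigr)^n\le e^{\#\TT+1}.
$$
So with probability at least $1-e^{-x}$,
\begin{equation}\label{E1}
\bar\ell\ge\ell-\#\TT-1-x .
\end{equation}
Write $p_J=F(J^-)/F(J)$, so that $\beta_J=2p_J-1$. Telescoping along the tree gives $\bar\ell=\ell_0+\sum_{J\in\TT}\ell_J$, where
\begin{align*}
\ell_0&=N(W)\log\frac{F(W)}{|W|}+(n-N(W))\log\frac{1-F(W)}{1-|W|}\ \le\ \Lambda_0(W),\\
\ell_J&=N(J^-)\log(2p_J)+N(J^+)\log(2-2p_J).
\end{align*}
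If $W=[0,1)$, then $\ell_0=\Lambda_0(W)=0$.

{\bf 3. The cost of the splits.} Fix $J\in\TT$. Write $N=N(J)$ and $\hat p=N(J^-)/N$, with $\hat p$ arbitrary if $N=0$. Put
$$
Z=\Lambda_1(J)-\ell_J=\Lambda(N(J^-),N,p_J)\ge0 .
$$
Pinsker's inequality gives $Z\ge2N(\hat p-p_J)^2$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives
$$
\Lambda_1(J)\le N(2\hat p-1)^2\le8N(\hat p-p_J)^2+2N\beta_J^2\le4Z+2N\beta_J^2 .
$$
Thus $2+\Lambda_1(J)\le2(1+2Z)(1+N\beta_J^2)$. Since $Z-2\log(2+4Z)\ge-3$ for all $Z\ge0$,
\begin{align}
\psi(\Lambda_1(J))-\ell_J&=Z-2\log(2+\Lambda_1(J))\ge-3-2\log(1+N\beta_J^2)\nonumber\\
&\ge-3-2\log(1+a_J^2)-2N(J)\beta_J^2/a_J^2 .\label{split}
\end{align}

To control the last term, put
$$
U=\sum_{J\in\TT}N(J)\beta_J^2/a_J^2=\sum_iu(X_i),\qquad u=\sum_{J\in\TT}\beta_J^2a_J^{-2}1_J .
$$
The members of $\TT$ that contain a given point form a chain. Along this chain $a_J^2$ exceeds one and at least doubles from child to parent. Hence $0\le u\le2$. By Lemma~\ref{osc}, $n\Ex_fu(X_1)\le\#\TT$. Using $e^{u/2}\le1+u$ we obtain $\Ex_fe^{U/2}\le e^{\#\TT}$. So with probability at least $1-e^{-x}$,
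\begin{equation}\label{E2}
U\le2\#\TT+2x .
\end{equation}

{\bf 4. Conclusion.} Suppose that (\ref{E1}) and (\ref{E2}) hold. Summing (\ref{split}) over $\TT$ gives
\begin{equation}\label{key}
\Lambda_0(W)+\sum_{J\in\TT}\bigl[\psi(\Lambda_1(J))-\log4\bigr]\ge\bar\ell-5\#\TT-2K-2U\ge\ell-17K-6x .
\end{equation}
Suppose also that the test accepts, and put $y=\pen(W)+\log(1/\alpha)$. The empty tree shows that $\psi(\Lambda_0(W))\le y$. Since $\psi(v)\ge v/2-2$ for $v\ge0$, this gives $\Lambda_0(W)\le2y+4$. The tree $\TT$ then shows that the left side of (\ref{key}) is at most $y+2\log(2y+6)$. Therefore
$$
\ell\le y+2\log(2y+6)+17K+6x .
$$
So outside an event of probability at most $2e^{-x}$, the test rejects whenever $\ell$ exceeds this value. Part (a) follows from (\ref{pen}) and the bounds on $K$ in Step 1. \hfill$\Box$

\subsection{Proof of Theorem~\ref{power}}

Apply Theorem~\ref{main} with $x=2\log(2+L)$. The exponential remainders are then at most $2/L$. By enlarging $C$ we may assume that $L$ is so large that $x\le L/2$.

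Suppose first that $V\ge L/(16B^2)$. By (\ref{V}), $s^\kappa/\sqrt V\le CV^{-(1-\kappa)/2}\le CL^{-(1-\kappa)/2}$. So in both parts of Theorem~\ref{main} the argument of $G$ differs from $L$ by at most $C\epsilon\sqrt V$, and (\ref{BE}) gives the result. For the flat bump use instead $\log^2(2+s)/\sqrt V\le CL^{-1/2}\log^2(2+L)$.

Suppose now that $V<L/(16B^2)$. Then $D<L/4$ by (\ref{D}). Chebyshev's inequality gives $G(L-x)\le16V/L^2\le1/L$ and $\Phi(z)\le z^{-2}\le1/L$. Both claims follow. \hfill$\Box$

\subsection{Proofs of Corollaries~\ref{iff} and~\ref{sparse}}

Assume (i) of Corollary~\ref{iff}. By (\ref{D}) we have $s\to\infty$ and eventually $L<D\le4B^2V$, and $V\to\infty$ by (\ref{V}). Take $x=\sqrt V$ in Theorem~\ref{main}(a). Since $\kappa\le1$, the argument of $G$ is $L+O(\sqrt V)$. Chebyshev's inequality gives (ii), and (ii) trivially implies (iii).

Assume (iii). We first show that $s\to\infty$. With $c=1-\theta\ge\frac12$,
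$$
\theta^2+c^2\Bigl(\int_0^1\frac1f-1\Bigr)=\int_0^1\frac{(f-c)^2}{f}=\frac\mu n\int_0^1\frac{\rho^2g^2}{1+\rho g}\le\frac{B^2s^2}{n}.
$$
Hence $\Ex_fe^{-2\ell}=(\int_0^11/f)^n\le e^{4B^2s^2}$. By the Cauchy--Schwarz inequality,
$$
(1-\alpha)^2\le\bigl\{\Ex_f(1-\phi_n)e^{-\ell}\bigr\}^2\le e^{4B^2s^2}\,\Ex_f(1-\phi_n).
$$
So $s\to\infty$, and with it $M\ge s^2$ and $V$. Theorem~\ref{main}(b) with $x=\sqrt V$ now gives $G(L-\sqrt V)\to1$. By (\ref{BE}), $\Phi(z+1)\to1$, which is (i).

In Corollary~\ref{sparse} we have $\mu\to0$. With probability tending to one, all observations in $I$ therefore come from the second component of the mixture (\ref{model}). Their number converges in law to a Poisson variable $P$ with mean $\lambda_0$. If $\zeta$ has density $g$, then $g(\zeta)\le B^2$ and $\Pr(g(\zeta)<\eta)\le\eta$ for every $\eta>0$. So each of these observations adds
$$
\log(1+\rho g(\zeta))=(\gamma-1)\log n+O_p(1)
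$$
to $\ell-n\log(1-\theta)$, and $n\log(1-\theta)=O(1)$. Hence $\ell/\log n$ converges in law to $(\gamma-1)P$, which has no atom at $L/\log n=\gamma$. Apply Theorem~\ref{main} with $x=\log\log n$. Since $s\le\sqrt\lambda$ is bounded, both shifts are $o(\log n)$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{oracle}}

Put $\nu'=\max(\nu,2)$ and $\eta=\{e^x(1+2B^2s)\}^{-\nu'}$, and write $f_t$ for the density (\ref{model}) with location $t$. There are at most $1/(\eta\delta)$ multiples $t'$ of $\eta\delta$ in $[0,1-\delta]$. Reject if $\sum_i\log f_{t'}(X_i)>\log\{1/(\alpha\eta\delta)\}$ for one of them. By Markov's inequality this test has level $\alpha$. At a grid point its power is at least $G(L+\log(1/\alpha)+\log(1/\eta))$.

For any $t$, choose a grid point with $h=|t-t'|\le\eta\delta$. Splitting the line into intervals of length $h$ shows that $\int|\sqrt{f_t}-\sqrt{f_{t'}}|^{\nu'}\le h\|\sqrt f\|_\nu^{\nu'}$. The integrand vanishes outside a set of measure $2\delta$. So H\"older's inequality and (\ref{var}) give
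$$
n\int\bigl(\sqrt{f_t}-\sqrt{f_{t'}}\bigr)^2\le2\eta^{2/\nu'}B^4s^2\le e^{-2x}.
$$
The laws of the sample under $f_t$ and $f_{t'}$ are therefore within $e^{-x}$ in total variation. \hfill$\Box$

\subsection{Proof of Theorem~\ref{lower}}

Cut $[0,1)$ into $2m$ equal cells, and put
$$
b_i=1+\frac{2i-1-m}{4m}\quad(1\le i\le m),\qquad \eta=\tfrac14m^{-1/\nu}.
$$
For $\omega\in\{-1,1\}^m$, let $g_\omega$ equal $b_i+\omega_i\eta$ on the $i$th cell from the left and $b_i-\omega_i\eta$ on the $i$th cell from the right. These functions form $\FF_m$. They are densities with values in $[\frac12,\frac32]$ on $[0,1)$, and they are rearrangements of each other. For $\nu=1$ we have $b_{i+1}-b_i=2\eta$, so they are unimodal.

Let $b$ be the unimodal function obtained by setting $\eta=0$. The step function $\sqrt{g_\omega}-\sqrt b$ has at most $2m+1$ jumps and is bounded by $\eta/\sqrt2$. Therefore
$$
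\|\sqrt{g_\omega}\|_\nu\le2\sqrt{5/4}+(2m+1)^{1/\nu}\sqrt2\,\eta<4 .
$$

{\bf Proof of (a):} Take $t=0$, and index densities, laws and log likelihood ratios by $\omega$. Suppose that $\omega$ and $\omega'$ differ in $d$ coordinates. Then $|f_\omega-f_{\omega'}|=2\eta\theta/\delta$ on a set of measure $d\delta/m$. Both densities are at most $\frac32(1-\theta)(1+\rho)$. Hence
$$
n\int\bigl(\sqrt{f_\omega}-\sqrt{f_{\omega'}}\bigr)^2\ge\frac{2d\eta^2s^2}{3m}=\frac{ds^2}{24\,m^{2/\kappa}}\ge4d ,
$$
which gives $\Ex_0e^{(\ell_\omega+\ell_{\omega'})/2}\le e^{-2d}$. For $R=2^{-m}\sum_{\omega'}e^{\ell_{\omega'}}$, subadditivity of the square root yields
$$
\Ex_\omega\sqrt{Re^{-\ell_\omega}}=\Ex_0\sqrt{Re^{\ell_\omega}}\le2^{-m/2}(1+e^{-2})^m\le e^{-m/5}.
$$
By Markov's inequality, $\Pr_\omega(\log R>\ell_\omega-m/5)\le e^{-m/10}$ for every $\omega$. So the mixture $Q$ satisfies
$$
Q(\log R>L-m/10)\le G(L+m/10)+e^{-m/10}.
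$$
Lemma~\ref{mix} with $x=m/10$ proves (a).

{\bf Proof of (b):} Take $m=\lfloor(\sqrt L/60)^\kappa\rfloor\le L$. The quantity $D$ is continuous in $\theta$ and tends to zero with $\theta$. At $\rho=1$, (\ref{D}) gives $D\ge n\delta/24$, which eventually exceeds $2L$. So for any $y\in[0,L]$ we can choose $\theta$ with $\rho\le1$ and $D=L+y$.

By (\ref{D}), $s^2/8\le D\le16\lambda\rho\le32s^2$, so $L/32\le s^2\le16L$. In particular $s\ge10m^{1/\kappa}$, and (a) applies. Since $M\tau^2\le M\rho^2\le4s^2$, (\ref{V}) shows that $V$ is of exact order $L$. Since $M\ge n\delta/2$, (\ref{BE}) gives
$$
G(L+m/10)=\Phi\Bigl(\frac{y-m/10}{\sqrt V}\Bigr)+o(L^{-1/2}).
$$
Here $m/\sqrt V$ is of exact order $L^{(\kappa-1)/2}$, and $e^{-m/20}=o(L^{-1/2})$. For $\nu\le2$ take $y=0$, so that $z=0$. For $\nu>2$ take $y=m/20$, so that $z\to\infty$ and $G(L+m/10)\to0$. This proves the two upper bounds.

For a known shape, use the test of Proposition~\ref{oracle} with $x=\log L$ at level $\alpha'=1/L$, and add the coin toss as in (\ref{coin}). The shift is $O(\log L)$, and (\ref{BE}) gives the stated powers. \hfill$\Box$

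\subsection{Proof of Proposition~\ref{implies}}

Put $u=\delta/p\in(0,1)$, and let $\sigma=\sqrt{np}\,(1-u)$ be the first term in (\ref{RW}). Define $w$ by
$$
\log(1/u)=(1-u)+w(1-u)^2/2 .
$$
Then $w\ge1$ and $\log(1/u)\le2w(1-u)$. Since $(1-p)\log\frac{1-p}{1-\delta}\ge\delta-p$, we have $D\ge w\sigma^2/2$. Since $p\le\frac12$,
$$
\log r=\log\frac1u+\log\frac{1-\delta}{1-p}\le\log\frac1u+(1-u)\le3w(1-u),
$$
so $\sqrt V\le3w\sigma$ by (\ref{flat}). Also $L=\log(1/p)+\log(1/u)\le w\{\log(e/p)+1\}$.

Let $b_n$ be the left side of (\ref{RW}). If $b_n\ge2$, then $\sigma\ge2$ and $\sigma^2/2-\log(e/p)\ge b_n\sigma/2$. Hence
$$
z\ge\frac{b_n\sigma/2-1}{3\sigma}\ge\frac{b_n-1}{6}\longrightarrow\infty .\eqno\Box
$$

\subsection*{References}

\begin{description}
\item[]{\sc Ameen, T. and Hajek, B.} (2026). Detecting planted structure in circular data. arXiv:2601.05993.
\item[]{\sc Birman, M.S. and Solomjak, M.Z.} (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. {\sl Math. USSR Sb.} \textbf{2}, 295--317.
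\item[]{\sc Cai, T.T. and Yuan, M.} (2014). Rate-optimal detection of very short signal segments. arXiv:1407.2812.
\item[]{\sc Chan, H.P. and Walther, G.} (2013). Detection with the scan and the average likelihood ratio. {\sl Statist. Sinica} \textbf{23}, 409--428.
\item[]{\sc Donoho, D.L.} (1997). CART and best-ortho-basis: a connection. {\sl Ann. Statist.} \textbf{25}, 1870--1911.
\item[]{\sc D\"umbgen, L. and Spokoiny, V.G.} (2001). Multiscale testing of qualitative hypotheses. {\sl Ann. Statist.} \textbf{29}, 124--152.
\item[]{\sc Erd\H{o}s, P. and R\'enyi, A.} (1970). On a new law of large numbers. {\sl J. Analyse Math.} \textbf{23}, 103--111.
\item[]{\sc Fromont, M., Grela, F. and Le Gu\'evel, R.} (2021). Minimax and adaptive tests for detecting abrupt and possibly transitory changes in a Poisson process. arXiv:2106.04333.
\item[]{\sc Hoeffding, W.} (1963). Probability inequalities for sums of bounded random variables. {\sl J. Amer. Statist. Assoc.} \textbf{58}, 13--30.
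\item[]{\sc Ingster, Yu.I. and Suslina, I.A.} (2003). {\sl Nonparametric Goodness-of-Fit Testing Under Gaussian Models.} Springer, New York.
\item[]{\sc Kolaczyk, E.D. and Nowak, R.D.} (2004). Multiscale likelihood analysis and complexity penalized estimation. {\sl Ann. Statist.} \textbf{32}, 500--527.
\item[]{\sc K\"onig, C., Munk, A. and Werner, F.} (2020). Multidimensional multiscale scanning in exponential families: limit theory and statistical consequences. {\sl Ann. Statist.} \textbf{48}, 655--678.
\item[]{\sc Rivera, C. and Walther, G.} (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. {\sl Scand. J. Statist.} \textbf{40}, 752--769.
\item[]{\sc Sharpnack, J.} (2018). Learning patterns for detection with multiscale scan statistics. arXiv:1802.06054.
\item[]{\sc Sharpnack, J. and Arias-Castro, E.} (2016). Exact asymptotics for the scan statistic and fast alternatives. {\sl Electron. J. Statist.} \textbf{10}, 2641--2684.
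\item[]{\sc Walther, G.} (2010). Optimal and fast detection of spatial clusters with scan statistics. {\sl Ann. Statist.} \textbf{38}, 1010--1033.
\item[]{\sc Walther, G. and Perry, A.} (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. {\sl J. Roy. Statist. Soc. B} \textbf{84}, 1608--1639.
\end{description}

\end{document}
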